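# Multi-Follower Games: When the Fritz-John Alternative Disappears

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-leader multi-follower games with smooth, fully convex costs, in which each follower is granted a positive optimality tolerance. The sequential convex approximation method of Lampariello, Sagratella, Sasso and Stein accumulates at points that are either stationary or merely Fritz-John points. We extend this dichotomy to inexact best responses, without strong convexity, and then rule out its second branch in four classes of games. Under a block P-matrix condition this holds for every tolerance, and no weaker condition on the block rows of the Jacobian suffices. For quadratic games on polytopes, regular games and semialgebraic games it holds for all small tolerances. In the first three classes, with Lipschitz gradients and a common tolerance $\varepsilon$, $O(\varepsilon^{-1/2}\delta^{-2})$ convex subproblems yield a $\delta$-KKT point. If the followers' costs are also $C^2$ and strongly convex in their own variables, such points accumulate at C-stationary points of the exact game as $\varepsilon,\delta\to0$. For quadratic games on polytopes, no constraint qualification is assumed at any stage.

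**Keywords:** Nash equilibrium problem, single-leader multi-follower game, sequential convex approximation, constraint qualification, iteration complexity

**Mathematics Subject Classification:** 90C33, 90C30, 90C46, 65K15, 91A65

## 1 Introduction

We consider a leader who optimizes over the approximate Nash equilibria of $N$ followers. Lampariello, Sagratella, Sasso and Stein [14] describe these equilibria by one value function constraint per follower, and solve the resulting problem by Sequential Convex Approximation (SCA). Their main result [14, Theorem 5.5] assumes exact best responses. It states that a limit point is stationary if the Mangasarian-Fromovitz Constraint Qualification (MFCQ) holds there, and is a Fritz-John point otherwise.

The second branch carries no information about the leader's objective, and it does occur (Example 6.4). At zero tolerance it covers every feasible point. For inexact best responses, [14, Theorem 4.4] needs strong convexity, and its feasibility tolerance may grow along the iterations.

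With one follower, a positive tolerance restores the MFCQ (see [14, 17] and, for a Moreau gap, [1]). For several followers, the closest result is due to Bolte, Hochart and Pauwels [4, Theorem 3.1]: definable inequality systems satisfy the MFCQ after every sufficiently small positive relaxation. That theorem neither bounds the multipliers nor covers all tolerances. Feasible methods have $O(\delta^{-2})$ complexity in terms of a multiplier bound that is not known a priori [5], and the single-follower bounds in [1] are not claimed to be uniform in the relaxation.

As for the exact problem, Bai, Zeng and Zhang [2] obtain C-stationary limits for one follower. They assume the MFCQ for both constraint systems and the MFCQ for programs with complementarity constraints (MPCC-MFCQ) at the limit. Hori, Okuno and Fukuda [13] compare penalized and exact multi-leader games through a regularized Nikaido-Isoda function.

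Our contributions are the following.

- Under the standing assumptions of [14] alone, we allow inexact best responses while keeping every iterate feasible for the prescribed tolerance. With vanishing follower errors and summable leader errors, the dichotomy holds at every limit point (Theorem 4.1 (i)).

- We remove the Fritz-John branch for every tolerance under a block P-matrix condition. We remove it for all small tolerances in quadratic games on polytopes, regular games and semialgebraic games (Theorem 4.1 (ii)). The P-matrix condition is also necessary, in the sense of Theorem 6.3.

- The tool is a Łojasiewicz-type inequality that is uniform over all nonnegative weightings of the followers (Theorem 6.1). In the first three classes its exponent is $1/2$. With Lipschitz gradients and equal tolerances, this gives $O(\varepsilon^{-1/2}\delta^{-2})$ iterations (Corollary 4.2). The order in $\varepsilon$ is sharp for the method.

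- For $C^2$ costs that are strongly convex in the followers' own variables, we identify the limits as the tolerances vanish (Theorem 5.2). Compared with [2], we allow several followers and arbitrary compact convex strategy sets. For quadratic games on polytopes and comparable tolerances, we need no constraint qualification.

We do not remove the Fritz-John branch for all games, and Theorem 6.3 shows that this method cannot. In the semialgebraic class, the validity of the MFCQ is essentially due to [4]; what we add there is the quantitative estimate.

## 2 The multi-follower game: setting and basic properties

The leader chooses $x\in X$, and follower $\nu$ minimizes $\theta_\nu(x,\cdot,y^{-\nu})$ over $Y_\nu$. We keep the standing assumptions of [14]:

- $X\subset\mathbb R^p$ and $Y_\nu\subset\mathbb R^{n_\nu}$ are nonempty, compact and convex;
- $F,\theta_1,\dots,\theta_N:\mathbb R^{p+n}\to\mathbb R$ are convex and continuously differentiable, where $n=\sum_\nu n_\nu$.

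Put $z=(x,y)$, $Y=\prod_\nu Y_\nu$ and $Z=X\times Y$. When $\nu$ is clear from the context, $z[w]$ denotes $z$ with $y^\nu$ replaced by $w$. Let

$$\varphi_\nu(z)=\min_{w\in Y_\nu}\theta_\nu(z[w]),\qquad g_\nu=\theta_\nu-\varphi_\nu,\qquad \bar g=\max_\nu g_\nu .$$

For $\varepsilon\in\mathbb R^N_+$, the problem is

$$\text{minimize } F(z)\quad\text{s.t.}\quad z\in W_\varepsilon=\{z\in Z\mid g_\nu(z)\le\varepsilon_\nu,\ \nu=1,\dots,N\}.\tag{MFG$_\varepsilon$}$$

The set $W_0$ of exact equilibria is nonempty by Nash's theorem. We write $\varepsilon_-$ and $\varepsilon_+$ for the smallest and largest entries of $\varepsilon$. We also set $H=\max_Z\|\nabla F\|$, $G_\nu=\nabla_{y^\nu}\theta_\nu$ and $G=(G_\nu)_\nu$.

By [14, Proposition 2.1], $\varphi_\nu$ is convex and continuously differentiable. Moreover, for any best response $w^\nu$ at $z$,

$$\nabla g_\nu(z)=\nabla\theta_\nu(z)-\nabla\theta_\nu(z[w^\nu])-\iota_\nu m^\nu,\qquad m^\nu=-G_\nu(z[w^\nu])\in N_{Y_\nu}(w^\nu),\tag{1}$$

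where $\iota_\nu$ embeds the $\nu$-th block into $\mathbb R^{p+n}$.

A point $z\in W_\varepsilon$ is *stationary* if $\nabla F(z)^\top d\ge0$ for all $d$ in the tangent cone $T_{W_\varepsilon}(z)$. It is a *Fritz-John point* if some nonzero $(\lambda_0,\lambda)\ge0$ satisfies

$$0\in\lambda_0\nabla F(z)+\sum_\nu\lambda_\nu\nabla g_\nu(z)+N_Z(z),\qquad \lambda_\nu(\varepsilon_\nu-g_\nu(z))=0\quad\forall\nu.\tag{2}$$

The MFCQ means that $\lambda_0=0$ is impossible. If $\lambda_0=1$, then $z$ is a KKT point, and hence stationary. We call $z\in W_\varepsilon$ a *$\delta$-KKT point* if some $\lambda\ge0$ satisfies

$$\operatorname{dist}\Big(0,\nabla F(z)+\sum_\nu\lambda_\nu\nabla g_\nu(z)+N_Z(z)\Big)\le\delta,\qquad \sum_\nu\lambda_\nu(\varepsilon_\nu-g_\nu(z))\le\delta\sqrt{\varepsilon_-}.$$

Some results need one of the following assumptions.

**B1** Each $\nabla\theta_\nu$ is Lipschitz with modulus $L\ge1$ on $\{z\mid\operatorname{dist}(z,Z)\le1\}$.

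**B2** Each $\theta_\nu$ is $C^2$, and $\nabla^2_{y^\nu y^\nu}\theta_\nu\succeq cI$ on $Z$ for some $c>0$.

For $C^2$ costs, let $J(z)=DG(z)\in\mathbb R^{n\times(p+n)}$, and let $J_y(z)$ consist of its last $n$ columns. Let $\Pi_\nu$ and $\Pi$ be the projections onto $Y_\nu$ and $Y$. Then $W_0$ is described by $x\in X$ and $y=\Pi(y-G(z))$. Clarke's multiplier rule [6] for this description reads

$$0\in\lambda_0\nabla F(z)+J(z)^\top Pv+N_X(x)\times\{(I-P)v\},\qquad P=\operatorname{diag}(P_\nu),\quad P_\nu\in\partial\Pi_\nu(y^\nu-G_\nu(z)).\tag{3}$$

Here $\partial$ is Clarke's generalized Jacobian, so $P$ is symmetric and $0\preceq P\preceq I$. A point $z\in W_0$ is *C-stationary* if (3) holds with $\lambda_0=1$. For bound constraints this is the notion of [15]. The game is *regular* if (3) fails at every $z\in W_0$ whenever $\lambda_0=0$ and $v\ne0$.

We consider four classes of games.

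**C1** The costs $\theta_\nu$ are $C^2$. Let $\mathcal J_\nu$ be the convex hull of the block rows $D_yG_\nu(z)$, $z\in Z$. Every $n\times n$ matrix $Q$ whose $\nu$-th block row lies in $\mathcal J_\nu$ for all $\nu$ satisfies

$$\max_\nu\,\langle u^\nu,(Q^\top u)^\nu\rangle>0\qquad\forall u\ne0.\tag{4}$$

**C2** The costs $\theta_\nu$ are quadratic, and $X,Y_1,\dots,Y_N$ are polytopes.

**C3** Assumption B2 holds and the game is regular.

**C4** The sets $X,Y_\nu$ and the costs $\theta_\nu$ are semialgebraic.

Theorem 6.1 shows that each such game admits constants $\bar\varepsilon\in(0,\infty]$, $\alpha\in(0,\frac12]$ and $\Gamma\ge1$ such that

$$\sum_\nu\lambda_\nu g_\nu(z)\le\Gamma\,\bar g(z)^\alpha\operatorname{dist}\Big(0,\sum_\nu\lambda_\nu\nabla g_\nu(z)+N_Z(z)\Big)\qquad\forall\lambda\ge0,\ \forall z\in Z\text{ with }\bar g(z)\le\bar\varepsilon.\tag{5}$$

One can take $\bar\varepsilon=\infty$ in C1, $\alpha=\frac12$ in C1–C3, and $\bar\varepsilon\le1$ in C4. We use these constants throughout.

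The next identity links (2) and (3).

**Lemma 2.1** *Let the costs $\theta_\nu$ be $C^2$, and let $z\in Z$, $\lambda\ge0$ and $\sigma=(\sigma^0,\sigma^1,\dots,\sigma^N)\in N_Z(z)$. With $w^\nu,m^\nu$ as in (1), put*

$$r^\nu=y^\nu-w^\nu,\qquad u^\nu=\lambda_\nu r^\nu,\qquad \xi^\nu=\sigma^\nu-\lambda_\nu m^\nu .$$

*Let $\tilde J$ have the block rows $\tilde J_\nu=\int_0^1DG_\nu(z[w^\nu+tr^\nu])\,dt$. Then*

$$e:=\sum_\nu\lambda_\nu\nabla g_\nu(z)+\sigma=\tilde J^\top u+(\sigma^0,\xi),\qquad \langle u^\nu,\xi^\nu\rangle\ge0\quad\forall\nu.\tag{6}$$

*Under B2, also $\|r^\nu\|^2\le2g_\nu(z)/c$.*

**Proof.** By symmetry of the Hessian, $\nabla\theta_\nu(z)-\nabla\theta_\nu(z[w^\nu])=\tilde J_\nu^\top r^\nu$, so (1) gives the identity. The sign follows from $\langle\sigma^\nu,r^\nu\rangle\ge0\ge\langle m^\nu,r^\nu\rangle$. The last claim is quadratic growth at the minimizer $w^\nu$. □

## 3 An algorithmic procedure with certified cuts

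For $z\in Z$ and $w\in Y_\nu$, define the error

$$a_\nu(z,w)=\max_{v\in Y_\nu}\langle G_\nu(z[w]),w-v\rangle$$

and the affine function

$$\ell_\nu(z';z,w)=\theta_\nu(z[w])-a_\nu(z,w)+\langle\nabla\theta_\nu(z[w]),z'[w]-z[w]\rangle .$$

The error is continuous and vanishes exactly at best responses. Thus any convergent follower solver drives it to zero. Minorants of this kind are familiar from inexact first-order oracles [8].

**Algorithm 1: SCA with certified cuts**

**Data:** $\varepsilon>0$, $\tau>0$, errors $\eta_k,\bar\eta_k\ge0$, and $z^0\in Z$ with $g_\nu(z^0)+\eta_0\le\varepsilon_\nu$ for all $\nu$.

**for** $k=0,1,\dots$ **do**

**(S.1)** For each $\nu$, find $w\in Y_\nu$ with $a_\nu(z^k,w)\le\eta_k$, and set $\ell_\nu^k=\ell_\nu(\cdot\,;z^k,w)$. If $k\ge1$ and $\ell_\nu^k(z^k)<\ell_\nu^{k-1}(z^k)$, reset $\ell^k_\nu=\ell_\nu^{k-1}$.

**(S.2)** With $C^k=\{z\in Z\mid\theta_\nu(z)-\ell_\nu^k(z)\le\varepsilon_\nu\ \forall\nu\}$, find $z^{k+1}\in C^k$ such that

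$$\langle\nabla F(z^{k+1})+\tau(z^{k+1}-z^k),z-z^{k+1}\rangle\ge-\bar\eta_k\qquad\forall z\in C^k.\tag{7}$$

**end**

If $\eta_k\equiv0$, no reset occurs, and this is the exact-follower method of [14]. We denote by $\hat z^k$ the minimizer of $F+\frac\tau2\|\cdot-z^k\|^2$ over $C^k$.

**Proposition 3.1** *For all $k$ and $\nu$:*

*(i) $h^k_\nu:=\varphi_\nu-\ell_\nu^k$ is nonnegative on $\mathbb R^{p+n}$, and $h_\nu^k(z^k)\le\eta_k$;*

*(ii) $z^k\in C^k\subseteq W_\varepsilon$;*

*(iii) $\tau\|z^{k+1}-z^k\|^2\le F(z^k)-F(z^{k+1})+\bar\eta_k$ and $\tau\|z^{k+1}-\hat z^k\|^2\le\bar\eta_k$.*

**Proof.** (i) For $v\in Y_\nu$, convexity gives

$$\theta_\nu(z'[v])\ge\theta_\nu(z[w])+\langle\nabla\theta_\nu(z[w]),z'[w]-z[w]\rangle+\langle G_\nu(z[w]),v-w\rangle\ge\ell_\nu(z';z,w).$$

So every cut lies below $\varphi_\nu$. At $z^k$ the new cut is at least $\varphi_\nu(z^k)-\eta_k$, and a reset only increases this value.

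(ii) Part (i) gives $C^k\subseteq W_\varepsilon$ and $z^0\in C^0$. For $k\ge1$, use $z^k\in C^{k-1}$ and $\ell_\nu^k(z^k)\ge\ell_\nu^{k-1}(z^k)$.

(iii) For the first bound, take $z=z^k$ in (7) and use the convexity of $F$. For the second, take $z=\hat z^k$ and add the minimum principle for $\hat z^k$, tested at $z^{k+1}$. □

## 4 The case when the tolerances are positive ($\varepsilon>0$)

Our main convergence result is the following. Put $\Delta=F(z^0)-\min_ZF$.

**Theorem 4.1** *Let $\{z^k\}\subset W_\varepsilon$ be generated by Algorithm 1.*

*(i) If $\eta_k\to0$ and $\sum_k\bar\eta_k<\infty$, every limit point is a Fritz-John point. It is a KKT point if the MFCQ holds there.*

*(ii) In addition, let the game belong to one of C1–C4, and let $\varepsilon_+\le\bar\varepsilon$, which is no restriction in C1. Then every limit point is a KKT point, hence stationary, and its multipliers satisfy $\sum_\nu\lambda_\nu\varepsilon_\nu\le\Gamma H\varepsilon_+^\alpha$.*

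*(iii) Let the game belong to one of C1–C4 and satisfy B1, and let $\varepsilon_+\le\bar\varepsilon$. Suppose that*

$$\vartheta=\min\Big\{1,\frac{\varepsilon_-}{4\Gamma\varepsilon_+^\alpha}\Big\},\qquad\tau\ge\frac{2LH}{\vartheta},\qquad\eta_k\le\eta\le\frac{\vartheta^2}{8L},\qquad\bar\eta_k\le\bar\eta .$$

*Then, for every $K\ge1$, there is $k<K$ such that $\hat z^k$ is a $\delta$-KKT point with*

$$\delta=4\sqrt{\tau(\Delta/K+\bar\eta)}+\frac{2H}{\vartheta}\sqrt{2L\eta},$$

*and $\|z^{k+1}-\hat z^k\|\le\sqrt{\bar\eta/\tau}$.*

**Proof.** We have $\theta_\nu-\ell_\nu^k=g_\nu+h_\nu^k$. The Fritz-John conditions of the $k$-th subproblem therefore give $(\lambda_0,\lambda)\ge0$, with entries summing to one, such that

$$0\in\lambda_0\big(\nabla F(\hat z^k)+\tau(\hat z^k-z^k)\big)+\sum_\nu\lambda_\nu\big(\nabla g_\nu(\hat z^k)+\nabla h_\nu^k(\hat z^k)\big)+N_Z(\hat z^k),\tag{8}$$

$$\lambda_\nu>0\ \Longrightarrow\ g_\nu(\hat z^k)+h_\nu^k(\hat z^k)=\varepsilon_\nu.\tag{9}$$

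(i) By Proposition 3.1 (iii), $\hat z^k-z^k\to0$. Let $z^k\to\bar z$ along a subsequence. The slopes of the cuts are bounded, and $\ell^k_\nu(z^k)\to\varphi_\nu(\bar z)$. Hence any limit of the cuts is an affine minorant of $\varphi_\nu$ that is exact at $\bar z$. Since $\varphi_\nu$ is differentiable, that limit is its tangent. Thus $h^k_\nu(\hat z^k)\to0$ and $\nabla h_\nu^k(\hat z^k)\to0$. Along a further subsequence the multipliers converge, and (8)–(9) yield (2).

(ii) Inserting (2) into (5) gives $\sum_\nu\lambda_\nu\varepsilon_\nu\le\lambda_0\Gamma H\varepsilon_+^\alpha$. So $\lambda_0=0$ would force $\lambda=0$, which is impossible. Dividing by $\lambda_0$ proves the claim.

(iii) Fix $k$, and write $h=h_\nu^k$ and $s=\|\hat z^k-z^k\|$. Testing the minimum principle for $\hat z^k$ at $z^k$ gives $\tau s\le H$. Hence

$$\omega:=\sqrt{2L\eta}+Ls\le\vartheta\le\min\{1,\sqrt{\varepsilon_-}/4\}.$$

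The last inequality uses $\Gamma\ge1$ and $\sqrt{\varepsilon_-}\le\varepsilon_+^\alpha$.

Let $z\in Z$ with best response $w$, and let $\operatorname{dist}(z',Z)\le1$. From $\varphi_\nu(z')\le\theta_\nu(z'[w])$ and B1 we get

$$0\le h(z')\le h(z)+\langle\nabla h(z),z'-z\rangle+\tfrac L2\|z'-z\|^2.$$

For $a\in[0,1]$, it follows that $h(z)\le a^2/(2L)$ implies $\|\nabla h(z)\|\le a$. Indeed, for $a>0$ take a step of length $a/L$ against the gradient, while for $a=0$ the point $z$ minimizes $h$. We obtain successively

$$\|\nabla h(z^k)\|\le\sqrt{2L\eta},\qquad h(\hat z^k)\le\frac{\omega^2}{2L},\qquad\|\nabla h(\hat z^k)\|\le\omega .$$

Put $\Lambda=\sum_{\nu\ge1}\lambda_\nu$. By (9), $g_\nu(\hat z^k)\ge\varepsilon_-/2$ whenever $\lambda_\nu>0$. Now (5) and (8) give

$$\frac{\Lambda\varepsilon_-}2\le\Gamma\varepsilon_+^\alpha(2\lambda_0H+\Lambda\vartheta)\le\frac{\varepsilon_-}{4\vartheta}(2\lambda_0H+\Lambda\vartheta),$$

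that is, $\Lambda\le2\lambda_0H/\vartheta$. So $\lambda_0>0$. After rescaling to $\lambda_0=1$, we have $\Lambda\le2H/\vartheta\le\tau/L$.

By (8), the stationarity residual at $\hat z^k$ is at most

$$\tau s+\Lambda\omega\le2\tau s+\frac{2H}\vartheta\sqrt{2L\eta}.$$

Proposition 3.1 (iii) provides $k<K$ with $\tau\|z^{k+1}-z^k\|^2\le\Delta/K+\bar\eta$. For this $k$ we have $s\le2\sqrt{(\Delta/K+\bar\eta)/\tau}$, so $\tau s+\Lambda\omega\le\delta$. Finally, by (9), the complementarity residual is at most $\Lambda\omega^2/(2L)\le\delta\omega\le\delta\sqrt{\varepsilon_-}$. □

Choosing the smallest admissible $\tau$ in (iii) gives the following bound. We may assume $H>0$.

**Corollary 4.2** *Let the game belong to C1, C2 or C3 and satisfy B1. Let all tolerances equal $\varepsilon\le\min\{\bar\varepsilon,1\}$, let $\delta\le1$, and take $\tau=8\Gamma LH/\sqrt\varepsilon$. If $\eta$ and $\bar\eta$ are sufficiently small multiples of $\varepsilon\delta^2$ and $\sqrt\varepsilon\,\delta^2$, respectively, then one of the first*

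$$O\Big(1+\frac{\Gamma LH\Delta}{\sqrt\varepsilon\,\delta^2}\Big)$$

*subproblem solutions $\hat z^k$ is a $\delta$-KKT point.*

We add three remarks.

- Part (i) contains the dichotomy of [14, Theorem 5.5 (iii)]. It allows errors at both levels, without Lipschitz gradients, strong convexity or any enlargement of $\varepsilon$.
- In C4, part (iii) gives $O(\varepsilon^{\alpha-1}\delta^{-2})$ iterations for equal tolerances and correspondingly small errors.
- These bounds count rounds of best responses and convex subproblems. They do not count the work inside a subproblem.

## 5 The case when the tolerances vanish ($\varepsilon\to0$)

The multipliers $\lambda_\nu$ may diverge at different rates, and some may stay bounded. The next lemma covers both cases.

**Lemma 5.1** *Assume B2. Let $z_j\to\bar z\in W_0$ in $Z$, and let $\lambda_j\ge0$ and $\sigma_j\in N_Z(z_j)$. In the notation of Lemma 2.1, $\tilde J_j\to J(\bar z)$. If $(u_j,\xi_j)\to(u,\xi)$, then $u=Pv$ and $\xi=(I-P)v$, with $v=u+\xi$ and $P$ as in (3) at $\bar z$.*

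**Proof.** Since $r_j\to0$, we have $\tilde J_j\to J(\bar z)$. Fix a follower and drop the index $\nu$. Then $w_j\to\bar y$ and $m_j\to\bar m=-G(\bar z)\in N_Y(\bar y)$. Put $\bar b=\bar y+\bar m$.

We use Clarke's mean value theorem [6, Proposition 2.6.5]: $\Pi(b')-\Pi(b)=P(b'-b)$ for some $P\in\operatorname{conv}\partial\Pi([b,b'])$. If $b,b'\to\bar b$, these matrices accumulate in $\partial\Pi(\bar b)$, because $\partial\Pi$ is upper semicontinuous with compact convex values. After passing to a subsequence, there are two cases.

Suppose $\lambda_j\to\infty$. The points $b_j'=y_j+\sigma_j/\lambda_j$ and $b_j=w_j+m_j$ project onto $y_j$ and $w_j$, and $b_j'-b_j=(u_j+\xi_j)/\lambda_j$. So both tend to $\bar b$, and $u_j=P_j(u_j+\xi_j)$. Passing to the limit gives the claim.

Suppose $\lambda_j\to\bar\lambda<\infty$. Then $u=0$, and $\sigma_j\to\bar\sigma=\xi+\bar\lambda\bar m\in N_Y(\bar y)$. For $t>0$, both $\bar b+t\bar\sigma$ and $\bar b+t\bar\lambda\bar m$ project onto $\bar y$. Thus $P_t\xi=0$, and we let $t\downarrow0$. □

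**Theorem 5.2** *Assume B2. Let $0<\varepsilon^j\to0$, $z_j\in W_{\varepsilon^j}$ and $z_j\to\bar z$. Then $\bar z\in W_0$, and the following statements hold.*

*(i) If each $z_j$ is a Fritz-John point of $(\mathrm{MFG}_{\varepsilon^j})$, then (3) holds at $\bar z$ with $\lambda_0\ge0$ and $(\lambda_0,v)\ne0$.*

*(ii) Let the game belong to C1, C2 or C3, and let $\varepsilon_+^j/\varepsilon^j_-$ be bounded. If each $z_j$ is a $\delta_j$-KKT point of $(\mathrm{MFG}_{\varepsilon^j})$ and $\delta_j\to0$, then $\bar z$ is C-stationary.*

*(iii) If, in (ii), each $\partial\Pi_\nu(\bar y^\nu-G_\nu(\bar z))$ is a singleton, then $\bar z$ is stationary for $(\mathrm{MFG}_0)$.*

**Proof.** Feasibility follows from the continuity of $g_\nu$.

(i) Write (2) in the form (6). If $\lambda_{0,j}=0$, some constraint with a positive multiplier is active, so $u_j\ne0$. We may therefore rescale the multipliers so that $\|(\lambda_{0,j},u_j,\xi_j)\|=1$. Then $\sigma_j^0$ is bounded by (6). Pass to a convergent subsequence and apply Lemma 5.1.

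(ii) For large $j$, inequality (5) with $\alpha=\frac12$ gives

$$\varepsilon_-^j\sum_\nu\lambda_{\nu,j}\le\Gamma\sqrt{\varepsilon_+^j}\,(H+\delta_j)+\delta_j\sqrt{\varepsilon_-^j}.$$

Since $\|r_j^\nu\|\le\sqrt{2\varepsilon_+^j/c}$, the sequence $u_j$ is bounded. Choose $\sigma_j$ attaining the distance in the $\delta_j$-KKT condition. Then (6) bounds $\xi_j$ and $\sigma_j^0$, and Lemma 5.1 yields (3) with $\lambda_0=1$.

(iii) Now $\Pi$ is differentiable at $\bar y-G(\bar z)$, with derivative $P$. Hence every $d=(d_x,d_y)\in T_{W_0}(\bar z)$ satisfies $(I-P)d_y+PJ(\bar z)d=0$ and $d_x\in T_X(\bar x)$. Multiplying (3) by $d$ gives $\nabla F(\bar z)^\top d\ge0$. □

Unlike (2) at $\varepsilon=0$, the condition in (i) does not hold automatically at feasible points. The additional assumption in (iii) cannot be dropped.

**Example 5.3** Let $N=1$, $X=[-1,1]$, $Y=[0,2]$, $\theta=\frac12(y-x)^2$ and $F=x/2-y$. For $x<0$ we have $g=y^2/2-xy$. For small $s>0$, the point $(-s,s)$ is a KKT point for $\varepsilon=3s^2/2$, with $\lambda=1/(2s)$. These points tend to the origin, which is a strict local maximizer of $F=-|x|/2$ on $W_0$.

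## 6 On constraint qualifications and multiplier bounds

We now prove (5). The argument for C1 extends those used for a single unweighted gap function [10, 11]. The argument for C4 makes the curve argument of [4] quantitative. For C2 we round to an exact equilibrium after splitting the variables at a gap in their magnitudes, a device reminiscent of [16].

**Theorem 6.1** *Every game in C1–C4 satisfies (5). One can take $\bar\varepsilon=\infty$ in C1, and $\alpha=\frac12$ in C1, C2 and C3.*

**Proof.** We may assume $\bar g(z)>0$. It suffices to prove (5) with the distance replaced by $\|e\|$, where $e=\sum_\nu\lambda_\nu\nabla g_\nu(z)+\sigma$ and $\sigma\in N_Z(z)$ is arbitrary.

*A common estimate for C1 and C3.* Assume B2, and let $B$ bound the norms of all matrices with block rows in $\mathcal J_1,\dots,\mathcal J_N$. Let $\tilde J_{\nu\nu}$ be the $y^\nu$-block of $\tilde J_\nu$. By convexity and $\langle\sigma^\nu,r^\nu\rangle\ge0$,

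$$\lambda_\nu g_\nu(z)\le\langle\lambda_\nu G_\nu(z)+\sigma^\nu,r^\nu\rangle=\langle\tilde J_{\nu\nu}u^\nu+\xi^\nu,r^\nu\rangle .$$

Lemma 2.1 then gives

$$\sum_\nu\lambda_\nu g_\nu(z)\le\sqrt{2N\bar g(z)/c}\;\big(B\|u\|+\|\xi\|\big).\tag{10}$$

It remains to bound $(u,\xi)$ by a multiple of $\|e\|$.

*Class C1.* By compactness, the left-hand side of (4) is at least $c\|u\|^2$ for some $c>0$, uniformly in $Q$. Taking $u$ supported on one block shows that B2 holds with this $c$. Apply (4) to the last $n$ columns of $\tilde J$. By (6), some $\nu$ satisfies

$$c\|u\|^2\le\langle u^\nu,e^\nu-\xi^\nu\rangle\le\|u\|\,\|e\|.$$

Hence $\|u\|\le\|e\|/c$ and $\|\xi\|\le(1+B/c)\|e\|$. So (5) holds on all of $Z$, with $\Gamma=\max\{1,\sqrt{2N/c}\,(1+2B/c)\}$.

*Class C3.* Suppose that no bound $\|(u,\xi)\|\le C\|e\|$ holds for all sufficiently small $\bar g(z)$. After rescaling $(\lambda,\sigma)$, we find sequences with $\bar g(z_j)\to0$, $\|(u_j,\xi_j)\|=1$ and $e_j\to0$. Along a subsequence, (6) and Lemma 5.1 yield (3) with $\lambda_0=0$ and $v\ne0$. This contradicts regularity.

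*Class C2.* Write $Y=\{y\mid Ay\le b\}$, where $A$ is block diagonal with blocks $A_\nu$ and has $R$ rows. Let $I_\nu$ index the rows of follower $\nu$. Put $t=\sqrt{\bar g(z)}$ and $s=b-Ay$. Choose $\pi\ge0$ with $m^\nu=A_\nu^\top\pi^\nu$, supported on the rows that are active at the best responses. Since the costs are quadratic, with $J_{\nu\nu}=\nabla^2_{y^\nu y^\nu}\theta_\nu\succeq0$,

$$g_\nu(z)=\tfrac12\langle r^\nu,J_{\nu\nu}r^\nu\rangle+\sum_{i\in I_\nu}\pi_is_i,\qquad G_\nu(z)+A_\nu^\top\pi^\nu=J_{\nu\nu}r^\nu.\tag{11}$$

It follows that $\min\{\pi_i,s_i\}\le t$ for all $i$. Since $\|J_{\nu\nu}r^\nu\|^2\le2\|J_{\nu\nu}\|t^2$, we also have $\|G(z)+A^\top\pi\|_1\le C_0t$ for a constant $C_0$.

Let $\chi=(\pi,s)\in\mathbb R^{2R}_+$. For $S\subseteq\{1,\dots,2R\}$, consider on $Z\times\mathbb R^R_+$ the piecewise linear convex function

$$\rho_S(z,\pi)=\|G(z)+A^\top\pi\|_1+\sum_{i\in S}\chi_i .$$

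Each $\rho_S$ attains its minimum. Choose $t_0>0$ below all those minima that are positive. By Hoffman's error bound [12], there is $h\ge1$ with the following property: if $\rho_S(z,\pi)\le t_0$, then $\rho_S$ has a zero $(\bar z,\bar\pi)$, with associated vector $\bar\chi=(\bar\pi,\bar s)$, such that

$$\|z-\bar z\|+\|\chi-\bar\chi\|_\infty\le h\,\rho_S(z,\pi).$$

Set $\kappa=2h(C_0+2R)$ and $\Gamma=\kappa^{2R+1}$, and suppose $\Gamma t\le t_0$. One of the $2R+1$ intervals $(\kappa^jt,\kappa^{j+1}t]$, $j=0,\dots,2R$, contains no entry of $\chi$. For this $j$, let $S=\{i\mid\chi_i\le\kappa^jt\}$. Then $\rho_S(z,\pi)\le(C_0+2R)\kappa^jt\le t_0$, and the corresponding zero satisfies

$$\|z-\bar z\|+\|\chi-\bar\chi\|_\infty\le\tfrac12\kappa^{j+1}t .$$

The entries of $\bar\chi$ indexed by $S$ vanish, and the other entries of $\chi$ exceed $\kappa^{j+1}t$. Therefore

$$0\le\bar\chi\le\tfrac32\chi,\qquad\bar\pi_i\bar s_i=0\quad\forall i,\qquad\|z-\bar z\|\le\tfrac12\Gamma t.\tag{12}$$

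In particular $\bar z\in W_0$, and $\bar\pi_i=0$ whenever $\pi_i=0$.

We claim that moving towards $\bar z$ decreases all positive gaps at once. By (1),

$$\langle\nabla g_\nu(z),z-\bar z\rangle=\langle r^\nu,G_\nu(z)-G_\nu(\bar z)\rangle-\langle m^\nu,y^\nu-\bar y^\nu\rangle .$$

Insert (11) and $G(\bar z)=-A^\top\bar\pi$, and note that $(Ar)_i=-s_i$ when $\pi_i>0$. This gives

$$\langle\nabla g_\nu(z),z-\bar z\rangle=\langle r^\nu,J_{\nu\nu}r^\nu\rangle+\sum_{i\in I_\nu}\big(2\pi_is_i-\bar\pi_is_i-\pi_i\bar s_i\big)\ge\tfrac12g_\nu(z).$$

The inequality holds because, by (12), one of the two subtracted products vanishes and the other is at most $\frac32\pi_is_i$. Since $\langle\sigma,z-\bar z\rangle\ge0$, we conclude that

$$\tfrac12\sum_\nu\lambda_\nu g_\nu(z)\le\langle e,z-\bar z\rangle\le\tfrac12\Gamma t\|e\|.$$

This is (5), with $\bar\varepsilon=(t_0/\Gamma)^2$.

*Class C4.* We use semialgebraic choice and Puiseux expansions [3]. The function $\bar g$ takes all small positive values on $Z$, because $Z$ is connected and $W_0\neq\emptyset$. For small $t>0$, let $\psi(t)$ be the infimum of $\|e\|$ over all $(z,\lambda,\sigma)$ with

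$$\bar g(z)=\sum_\nu\lambda_\nu g_\nu(z)=t.$$

Choose a semialgebraic curve of such triples with $\|e(t)\|\le\psi(t)+t$. For small $t$ it is given by Puiseux series.

Since $z(t)$ is bounded, $t\|\dot z(t)\|\le Ct^\gamma$ for some $C,\gamma>0$. Since $0\le g_\nu(z(t))\le t$, each of these functions either vanishes identically or has leading exponent at least one. Hence $t\frac d{dt}g_\nu(z(t))\ge\frac12g_\nu(z(t))$ for small $t$. Also $\langle\sigma(t),\dot z(t)\rangle=0$, because $\langle\sigma(t),z(\cdot)\rangle$ is maximal at $t$. Therefore

$$\tfrac t2\le t\langle e(t),\dot z(t)\rangle\le Ct^\gamma(\psi(t)+t),$$

and so $\psi(t)\ge t^{1-\gamma}/(4C)$ for small $t$. Homogeneity in $(\lambda,\sigma)$ gives (5), with $\alpha=\min\{\gamma,\frac12\}$ and some $\bar\varepsilon\le1$. □

The classes contain several familiar families of games.

- C1 contains all quadratic games whose Jacobian $J_y$ is positive definite, not necessarily symmetric, over arbitrary compact convex sets. In contrast with [14, Example 6.1], the followers' constraints may bind.

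- C1 also contains the nonlinear games that satisfy the P-matrix condition of [9]. Let $\Upsilon_{\nu\nu}=\min_Z\lambda_{\min}(D_{y^\nu}G_\nu)$ and $\Upsilon_{\nu\mu}=-\max_Z\|D_{y^\mu}G_\nu\|$ for $\mu\ne\nu$. With $t_\nu=\|u^\nu\|$, we have $\langle u^\nu,(Q^\top u)^\nu\rangle\ge t_\nu(\Upsilon^\top t)_\nu$. So (4) holds if $\Upsilon$ is a P-matrix.

- Under B2, C3 contains all games in which $J_y$ is positive definite on $W_0$. Indeed, take $\lambda_0=0$ and multiply the $y$-part of (3) by $Pv$. Since $P(I-P)\succeq0$, this gives $Pv=0$, and then $v=0$.

Neither C2 nor C3 requires monotonicity or uniqueness of equilibria. Moreover, regularity is typical.

**Proposition 6.2** *Let a game belong to C4 and satisfy B2. For Lebesgue almost every $q\in\mathbb R^n$, the game with costs $\theta_\nu+\langle q^\nu,y^\nu\rangle$ belongs to C3.*

**Proof.** The set of exceptional $q$ is semialgebraic. If it has positive measure, it contains an open set. On a smaller open set, choose $x,b,P,v,\sigma^0$ as $C^1$ semialgebraic functions of $q$ such that, with $y=\Pi(b)$,

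$$G(x,y)+q+b-y=0,\qquad J^\top Pv+(\sigma^0,(I-P)v)=0.$$

Here $x\in X$, $P_\nu\in\partial\Pi_\nu(b^\nu)$, $\sigma^0\in N_X(x)$ and $v\ne0$. The second equation forces $u=Pv\ne0$.

Move along $q(t)=q_0+tu(q_0)$. A locally Lipschitz semialgebraic function obeys the chain rule, with every Clarke subgradient, at almost every time along an absolutely continuous curve [7, Theorem 5.8]. Applied to the coordinates of $\Pi$, this gives $\dot y=P\dot b$ for almost every $t$. Differentiating the first equation, we obtain

$$J(\dot x,P\dot b)+u(q_0)+(I-P)\dot b=0.$$

Multiply by $u=u(q(t))$. Since $\langle\sigma^0,\dot x\rangle=0$, the first term contributes $-v^\top(I-P)P\dot b$, which cancels the third. So $\langle u(q(t)),u(q_0)\rangle=0$ for almost every small $t$. This contradicts the continuity of $u$ and $u(q_0)\ne0$. □

Condition (4) describes exactly when bounds on the Jacobian's block rows exclude nonstationary limits at every tolerance.

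**Theorem 6.3** *Let $\mathcal J_1,\dots,\mathcal J_N$ be nonempty compact convex sets of block rows whose diagonal blocks are symmetric and positive definite. The following statements are equivalent.*

*(a) Every matrix $Q$ with block rows in $\mathcal J_1,\dots,\mathcal J_N$ satisfies (4).*

*(b) For every game with $C^2$ costs and $D_yG_\nu(Z)\subseteq\mathcal J_\nu$ for all $\nu$, every $\varepsilon>0$, and every run of Algorithm 1 with $\eta_k\equiv\bar\eta_k\equiv0$, all limit points are stationary.*

**Proof.** Theorem 4.1 (ii) shows that (a) implies (b).

Conversely, let $Q$ and $u\ne0$ satisfy $\langle u^\nu,(Q^\top u)^\nu\rangle\le0$ for all $\nu$. Take $X=[-1,1]$ and $F=x$, let $Y_\nu$ be the segment $[0,u^\nu]$, and put

$$\theta_\nu=\tfrac12\langle y^\nu,Q_{\nu\nu}y^\nu\rangle+\sum_{\mu\ne\nu}\langle y^\nu,Q_{\nu\mu}(y^\mu-u^\mu)\rangle+\tfrac\beta2\big(x^2+\|y^{-\nu}\|^2\big).$$

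These costs are convex for large $\beta$, and $J_y=Q$. At $z^0=(0,u)$ we have $w^\nu=m^\nu=0$. If $u^\nu\ne0$, set $\lambda_\nu=1$ and $\varepsilon_\nu=g_\nu(z^0)>0$. Otherwise set $\lambda_\nu=0$ and choose any $\varepsilon_\nu>0$.

The choice of $u$ gives $\sigma=(0,-Q^\top u)\in N_Z(z^0)$. By (6), $\sum_\nu\lambda_\nu\nabla g_\nu(z^0)+\sigma=0$. Thus the convex function

$$\Psi=\sum_\nu\lambda_\nu(\theta_\nu-\ell_\nu^0-\varepsilon_\nu)$$

attains its minimum over $Z$ at $z^0$, with value zero. Moreover, $\Psi(x,y)=\Psi(0,y)+\frac\beta2x^2\sum_\nu\lambda_\nu$. Since $\Psi\le0$ on $C^0$, we get $x=0$ throughout $C^0$. Hence $z^1=z^0$, and the sequence is constant.

On the other hand, the functions $g_\nu$ do not depend on $x$. So $X\times\{u\}\subseteq W_\varepsilon$, and $z^0$ is not stationary. □

The failure can also occur in a monotone game, starting from an exact equilibrium.

**Example 6.4** Let $X=\{0\}$, $Y_1=Y_2=[0,2]$, $F=-y_1-y_2$, $\varepsilon=(\frac12,\frac12)$ and

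$$\theta_1=\tfrac12(y_1-y_2+1)^2,\qquad\theta_2=\tfrac12(y_2-y_1+1)^2 .$$

The Jacobian is positive semidefinite. On $Z$, $\varphi_1=\frac12\max\{1-y_2,0\}^2$, and $\varphi_2$ is symmetric to it. Run Algorithm 1 exactly from the equilibrium $(0,0)$. By symmetry, the iterates are $(s_k,s_k)$ with

$$s_{k+1}=\min\{s_k+1/\tau,\ (1+s_k)/2\}.$$

They converge to $(1,1)$. The whole diagonal lies in $W_\varepsilon$, so this point is not stationary. Thus the tolerances must be small in C2.

Finally, the factor $\varepsilon^{-1/2}$ in Corollary 4.2 is unavoidable for Algorithm 1.

**Example 6.5** Let $N=1$, $X=Y=[0,1]$, $\theta=\frac12(y-x)^2+\frac12x^2$ and $F=-x$. This game belongs to C1 and C2. With exact best responses, the constraint in $C^k$ is

$$(y-x)^2+(x-x^k)^2\le2\varepsilon.$$

If $x,y<1$, the two entries of any KKT residual vector sum to at most $-1$. So a $\frac12$-KKT point must have $x\ge1-\sqrt{2\varepsilon}$. Starting from the origin, this takes at least $(2\varepsilon)^{-1/2}-1$ iterations, whatever the value of $\tau$.

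## 7 The multi-portfolio selection model

In the ESG model of [14, Section 7], the followers' costs are quadratic, their strategy sets are simplices, and $X$ is a box. We use the notation of that section. Suppose that the matrices

$$Q_{\nu\nu}=(b^\nu)^2\big(\rho^\nu\Sigma^\nu+\Omega^\nu+(\Omega^\nu)^\top\big)$$

are positive definite, as the convexification used there requires. The convexified game then belongs to C2 and satisfies B1 and B2.

Theorem 4.1 and Corollary 4.2 therefore apply for all small tolerances, and Theorem 5.2 describes the limit as the tolerances vanish. No relation between the different accounts' market impact matrices is needed.

If the matrix with diagonal blocks $Q_{\nu\nu}$ and off-diagonal blocks $Q_{\nu\mu}=b^\nu b^\mu\Omega^\nu$ satisfies (4), the game also belongs to C1, and Theorem 4.1 holds for every tolerance. We have not tested this condition, or computed $\bar\varepsilon$, on the data of [14].

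## 8 Conclusions

In four classes of multi-follower games, one inequality excludes the Fritz-John alternative and bounds the multipliers. With Lipschitz gradients it also yields an iteration bound. The result covers every tolerance under a block P-matrix condition that cannot be weakened, and all small tolerances in the other classes. In three of the classes, under B2 and for comparable tolerances, it leads to C-stationarity for the exact game.

The constants are explicit in C1. In C2 they depend on Hoffman constants and may be exponentially poor, while in C3 and C4 we only prove that they exist.

## References

[1] J.H. Alcantara, M. Inoue, and A. Takeda. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736, 2026.

[2] X. Bai, S. Zeng, and J. Zhang. Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772, 2026.

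[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] J. Bolte, A. Hochart, and E. Pauwels. Qualification conditions in semialgebraic programming. *SIAM Journal on Optimization*, 28(2):1867–1891, 2018.

[5] D. Boob, Q. Deng, and G. Lan. Level constrained first order methods for function constrained optimization. arXiv:2205.08011, 2022.

[6] F.H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[7] D. Davis, D. Drusvyatskiy, S. Kakade, and J.D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20:119–154, 2020.

[8] O. Devolder, F. Glineur, and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

[9] F. Facchinei and J.-S. Pang. Nash equilibria: the variational approach. In *Convex Optimization in Signal Processing and Communications*. Cambridge University Press, 2010.

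[10] M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming*, 53:99–110, 1992.

[11] A. von Heusinger and C. Kanzow. Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions. *Computational Optimization and Applications*, 43:353–377, 2009.

[12] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[13] A. Hori, T. Okuno, and E.H. Fukuda. A regularized Nikaido-Isoda function approach to multi-leader-follower games. arXiv:2606.20013, 2026.

[14] L. Lampariello, S. Sagratella, V.G. Sasso, and O. Stein. Solving multi-follower games. Optimization Online, October 2023.

[15] H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25(1):1–22, 2000.

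[16] S.A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.

[17] J.J. Ye, X. Yuan, S. Zeng, and J. Zhang. Difference of convex algorithms for bilevel programs with applications in hyperparameter selection. *Mathematical Programming*, 198(2):1583–1616, 2023.
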